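# The Price of Reusing Samples in Policy Search via Multiple Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy gradient ascent that reuses every stored trajectory through the balance heuristic, as proposed by Tirinzoni et al. (2019). We assume exact importance weights, bounded returns, bounded and Lipschitz scores, a constant batch size, and a constant step size no larger than the inverse smoothness constant. For a policy with $d$ parameters and small $\epsilon$, we prove that the best tuning needs $\Theta(d/\epsilon^3)$ trajectories in the worst case to reach gradient norm $\epsilon$, provided that $C\log(1/\epsilon)\le d\le\exp(c\epsilon^{-1/3})$. The upper bound needs no condition on the variance of ordinary importance weights. The lower bound is a problem on which the algorithm keeps overfitting its own reward noise, so that none of its iterates is nearly stationary. It also holds with optimal control variates, and therefore refutes the published guarantee against negative transfer.

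## 1. Introduction

Policy gradient methods usually discard a trajectory after one update. An appealing alternative is to keep every trajectory, whether it comes from a source task or from an earlier policy, and to reweight it.

Tirinzoni et al. (2019) do this with multiple importance sampling (MIS). Each iteration adds a fresh batch, which keeps the weights bounded. Their Theorem 3.2 states that, with optimal control variates, the method inherits the convergence guarantee of REINFORCE. That guarantee does not depend on the number of parameters.

The difficulty is that the stored trajectories helped to choose the current policy, and also the earlier policies that appear in the denominators of the weights. The estimator is therefore biased. Montenegro et al. (2026) identify the second dependence as an obstacle to the analysis and design a different estimator to avoid it. To our knowledge, the convergence rate of the original method has remained unknown.

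In this paper, we determine that rate. Consider $K$ iterations with step size $\eta\le1/2$ and batch size $b$, under the regularity conditions of Section 2, and let $L=\log(bK/\eta)$. We show that the worst-case root mean square gradient norm is of order

$$\frac1{\sqrt{\eta K}}+\frac{\eta d}{b},\tag{1}$$

whenever $d\ge CL$ and (1) is at most $L^{-3}$. This gives a sample complexity of $\Theta(d/\epsilon^3)$ for $C\log(1/\epsilon)\le d\le\exp(c\epsilon^{-1/3})$. In this range, reuse improves on the $O(\epsilon^{-4})$ guarantee of REINFORCE when $d\ll1/\epsilon$, and is worse when $d\gg1/\epsilon$. Optimal control variates do not remove the lower bound.

## 2. Preliminaries

**Policy Search** A parameter $\theta\in\mathbb R^d$ induces a density $p_\theta(\tau)$ over trajectories of the target task. The objective is $J(\theta)=\int p_\theta(\tau)\mathcal R(\tau)\,\mathrm d\tau$. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

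**Assumption 1** (Regularity). *The densities $p_\theta$ have a common support, on which $\log p_\theta(\tau)$ is twice continuously differentiable in $\theta$ and*
$$|\mathcal R(\tau)|\le1,\qquad\|\nabla\log p_\theta(\tau)\|\le1,\qquad\|\nabla^2\log p_\theta(\tau)\|_{\rm op}\le1.$$

We call such a problem *regular*. Then $|J|\le1$, and $J$ is 1-Lipschitz and 2-smooth. All algorithms start at a fixed $\theta_1$. At iteration $k$, they draw a batch $\mathcal D_k$ of $b$ trajectories from $p_{\theta_k}$ and set $\theta_{k+1}=\theta_k+\eta G_k$, where $0<\eta\le1/2$. We measure performance by
$$\mathcal E=\frac1K\sum_{k=1}^K\mathbb E\|\nabla J(\theta_k)\|^2 .$$
For REINFORCE, denoted by $\mathscr B_{\rm R}$, smoothness gives an expected gain of at least $\frac\eta2\|\nabla J(\theta_k)\|^2-\eta^2/b$ per step. Hence
$$\mathcal E(\mathscr B_{\rm R})\le\frac4{\eta K}+\frac{2\eta}b.\tag{2}$$

**Transfer of Samples** The source dataset $\mathcal D_0$, which may be empty, consists of independent trajectories, $n_j$ of them from a fixed known density $q_j$. Write
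$$\nu_0=\sum_jn_jq_j,\qquad\nu_k=b\,p_{\theta_k},\qquad\mu_k=\sum_{i=0}^k\nu_i .$$

**Multiple Importance Sampling** The balance heuristic (Veach & Guibas, 1995) gives the estimator
$$G_k=\sum_{i=0}^k\sum_{\tau\in\mathcal D_i}\frac{\nabla p_{\theta_k}(\tau)\,\mathcal R(\tau)}{\mu_k(\tau)}.\tag{3}$$
We call the resulting algorithm $\mathscr A_{\rm MIS}$. It is Algorithm 1 of Tirinzoni et al. (2019) with $n_{\min}=\mathrm{ESS}_{\min}=b$.

Their variant $\mathscr A_{\rm CV}$ adds control variates. Let $\bar q$ be $\mu_k$ normalized to a density. For each gradient coordinate, the control variates are $\partial p_{\theta_k}/\bar q$ and the functions $q/\bar q-1$, where $q$ ranges over all proposals used so far. The algorithm subtracts the sample mean of their optimal linear combination. As in their Theorem 3.2, optimal means of least variance when the proposals are regarded as fixed and the samples as independent.

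## 3. Convergence under Sample Reuse

We first bound the estimation error accumulated along the run, and then derive a convergence rate. All proofs are in Appendix B.

### 3.1. Cumulative Estimation Error

Let $D=d+\log(b/\eta)$, and let $V=\sum_{k<K}\|\theta_{k+1}-\theta_k\|$ be the length of the optimization path. Write $\mathsf h(s)=\min\{s,s^2\}$.

**Proposition 3.1.** *On every regular problem, with any source dataset, $\mathscr A_{\rm MIS}$ satisfies*
$$\mathbb E\sum_{k=1}^K\mathsf h\big(\|G_k-\nabla J(\theta_k)\|\big)\le\frac{CD}b\big(\log(2K)+\mathbb EV\big)+\frac{CK\eta^2}{b^2}.$$

Thus the dimension is paid once per unit of distance travelled, rather than once per iteration.

### 3.2. Rate of Convergence

Small gradients make the path short, and a short path makes the error small. Combining these facts gives our upper bound.

**Theorem 3.1.** *Let $x=\eta D/b$. On every regular problem, with any source dataset,*
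$$\mathcal E(\mathscr A_{\rm MIS})\le C\left(\frac{1+x\log(2K)}{\eta K}+x^2\right).$$

## 4. The Limits of Sample Reuse

### 4.1. Self-sustaining Overfitting

We start with the intuition. An algorithm that moves by $\eta\epsilon$ per iteration collects $n=b/(\eta\epsilon)$ trajectories per unit of distance. With $d$ parameters, it can overfit them by about $\sqrt{d/n}$. If this spurious gain produces a slope of $\epsilon$, the motion sustains itself. This happens at $\epsilon\approx\eta d/b$.

The next result realizes this mechanism. The lower bounds in this section hold for $\mathscr A_{\rm MIS}$ with no source data, and for $\mathscr A_{\rm CV}$ with at most two source trajectories. The hard problem may depend on $\eta$, $b$ and $K$.

**Proposition 4.1.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Suppose that*
$$L\ge\log\frac{bK}\eta,\qquad0<\epsilon\le\frac\kappa L,\qquad\frac L\kappa\le\frac{b\epsilon}\eta\le\kappa d .$$
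*Then there is a regular problem of dimension $d$ and constant horizon on which, with probability at least $3/4$, we have $\|\nabla J(\theta_k)\|\ge\kappa\epsilon$ for all $k\le K$.*

In the construction, one coordinate of $\theta$ acts as a clock that moves the policy through a sequence of zones. The rewards in each zone are pure noise. The other coordinates record this noise and tilt the policy to fit it, and the apparent gain pushes the clock forward. When the policy leaves the zone, fresh samples have diluted the gain, so little of it has to be given back. The same coordinates are then erased and used again.

**Theorem 4.1.** *Let $L=\log(bK/\eta)$ and $d\ge CL$. For each of $\mathscr A_{\rm MIS}$ and $\mathscr A_{\rm CV}$, there is a regular problem of dimension $d$ on which, with probability at least $3/4$,*
$$\min_{k\le K}\|\nabla J(\theta_k)\|\ge c\min\left\{\frac1{\sqrt{\eta K}}+\frac{\eta d}b,\ \frac1{L^3}\right\}.$$

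### 4.2. Sample Complexity

Let $N(d,\epsilon)$ be the least value of $bK$ over all tunings $(\eta,b,K)$ for which $\mathcal E(\mathscr A_{\rm MIS})\le\epsilon^2$ on every regular problem of dimension $d$.

**Corollary 4.1.**

*(i) Let $L=\log(bK/\eta)$. If $d\ge CL$ and (1) is at most $L^{-3}$, then the supremum of $\sqrt{\mathcal E(\mathscr A_{\rm MIS})}$ over regular problems is within constant factors of (1).*

*(ii) For all sufficiently small $\epsilon$ and all $d$ with $C\log(1/\epsilon)\le d\le\exp(c\epsilon^{-1/3})$,*
$$N(d,\epsilon)=\Theta(d/\epsilon^3).$$
*The lower bound also holds for $\mathscr A_{\rm CV}$. It remains true if we only ask that some iterate has gradient norm at most $2\epsilon$ with probability at least $1/2$.*

In particular, no rule for selecting an output among the iterates can remove the factor $d$.

### 4.3. Negative Transfer

Definition 3.1 of Tirinzoni et al. (2019) declares negative transfer when the baseline is guaranteed to reach a value of $\mathcal E$ that the transfer algorithm, with the same tuning, fails to reach.

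**Corollary 4.2.** *Let $\eta=1/2$ and let $d=K=b$ be sufficiently large. There is a regular problem on which*
$$\mathcal E(\mathscr B_{\rm R})\le\frac9b,\qquad\mathcal E(\mathscr A_{\rm CV})\ge\frac c{\log^2b}.$$

**Discussion** This problem meets the hypotheses of their Theorem 3.2, so that theorem is false as stated. Its proof uses a descent inequality, numbered (14) there, which requires the estimate to be unbiased given the current parameter. Stored trajectories do not have this property.

A guarantee does survive in low dimension. For $\eta=1/2$ and $K=b\to\infty$, Theorems 3.1 and 4.1 show that $\mathscr A_{\rm MIS}$ has worst-case $\mathcal E=O(1/b)$, as in (2), if and only if $d=O(\sqrt b)$.

## 5. Related Works

The closest work is that of Montenegro et al. (2026). They obtain an $\widetilde O(\epsilon^{-2})$ rate for trajectory reuse, using power-mean weights and a uniform bound on the variance of importance weights. Theorem 3.1 handles the balance heuristic, including what they call cross-time bias, without that bound. Our hard problems do not satisfy the bound uniformly, so the results are consistent. Reuse bias was also studied by Ying et al. (2023) and Lin et al. (2025). Adaptive denominators are a known difficulty in adaptive MIS (Cornuet et al., 2012; Marin et al., 2019).

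Paczolay et al. (2026) achieve a dimension-free $O(\epsilon^{-3})$ rate with recursive gradient estimates and defensive sampling. Corollary 4.1 shows that full reuse through the balance heuristic costs a factor $d$ more than this rate. Their lower bounds concern a black-box oracle model, whereas ours concern a specific algorithm on actual decision processes.

Our construction borrows from lower bounds in stochastic convex optimization. Feldman (2016) used separated codewords to overfit in linear dimension. Amir et al. (2021), Schliserman et al. (2024) and Livni (2024) showed how gradient descent can reach solutions that overfit. The division into a message, a codeword and a function linking them appears in Burla & Livni (2026). Those gradient descent lower bounds use a fixed dataset and losses without a uniform smoothness bound. Here the problem is smooth, the data keep arriving, and each round of overfitting drives the next.

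The upper bound combines classical chaining with Copson's form of Hardy's inequality (Copson, 1928).

## 6. Conclusion

We determined the worst-case sample complexity of policy search with balance-heuristic reuse, for constant step and batch sizes and a wide range of dimensions. The hard policy class is artificial, so the lower bound limits general guarantees and does not predict behavior on standard benchmarks. We have not proved an upper bound for $\mathscr A_{\rm CV}$. Adaptive schedules and dimensions below $\log(1/\epsilon)$ also remain open.

## References

Amir, I., Koren, T., and Livni, R. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

Burla, T. and Livni, R. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

Copson, E. T. Note on series of positive terms. *Journal of the London Mathematical Society*, 1928.

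Cornuet, J.-M., Marin, J.-M., Mira, A., and Robert, C. P. Adaptive multiple importance sampling. *Scandinavian Journal of Statistics*, 2012.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Lin, Y., Wang, Y., and Zhou, E. Reusing historical trajectories in natural policy gradient via importance sampling: Convergence and convergence rate. *Operations Research*, 2025.

Livni, R. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.

Marin, J.-M., Pudlo, P., and Sedki, M. Consistency of adaptive importance sampling and recycling schemes. *Bernoulli*, 2019.

Montenegro, A., Mansutti, F., Mussi, M., Papini, M., and Metelli, A. M. Reusing trajectories in policy gradients enables fast convergence. *ICML*, 2026. arXiv:2506.06178.

Owen, A. and Zhou, Y. Safe and effective importance sampling. *Journal of the American Statistical Association*, 2000.

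Paczolay, G., Papini, M., Metelli, A. M., Harmati, I., and Restelli, M. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

Schliserman, M., Sherman, U., and Koren, T. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

Tirinzoni, A., Salvini, M., and Restelli, M. Transfer of samples in policy search via multiple importance sampling. *ICML*, 2019.

Veach, E. and Guibas, L. J. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

Ying, C., et al. On the reuse bias in off-policy reinforcement learning. *IJCAI*, 2023. arXiv:2209.07074.

## A. Construction of the Hard Problem

Assume the hypotheses of Proposition 4.1. We first fix a large absolute integer $\Lambda$, and then take $\kappa$ small. In this appendix and in Appendix B.3, the constants $c$, $C$ and those hidden in $O(\cdot)$ depend on neither. Set
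$$h=\Lambda^3,\quad\ell=\Lambda^8,\quad n=\frac b{\eta\epsilon},\quad m=\lceil\ell hn\epsilon^2\rceil,\quad\rho=\frac\epsilon{\Lambda^2},\quad\omega=e^{-10L}.$$
The hypotheses give
$$L\le\kappa n\epsilon^2\le\kappa m,\qquad\epsilon L\le\kappa,\qquad\max\{bK,1/\epsilon,m\}\le e^L,\qquad n\le e^{2L}.\tag{4}$$
In particular, $\epsilon\to0$ and $L\to\infty$ as $\kappa\to0$. We use these facts repeatedly.

**Parameters** The vector $\theta$ consists of a clock $z\in\mathbb R$ and $2\ell$ *registers* $w=(u,y)\in\mathbb R^m\times\mathbb R^{m+1}$. These use at most $d$ coordinates, and the remaining ones are ignored. Initially $z=-2$ and all registers are zero.

Zones are indexed by $j\in\mathbb Z$, and zone $j\ge0$ uses register $j\bmod2\ell$. When discussing zone $j$, we write $w=(u,y)$ for its register and $x=z-j$.

**Building Blocks** Fix a smooth function $\psi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, with $\psi'>0$ on $(0,1)$. Define
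$$\beta_{s,t}(x)=\psi(x-s)\psi(t-x),\qquad\phi(x)=\tfrac14\Big(\psi\big(\tfrac{x-h-10}3\big)-\psi(x-\ell)\Big),$$
$$\chi(w)=\psi(2-\|w\|^2),\qquad\mathcal V(\cdot)=\rho\sqrt{\rho^2+\|\cdot\|^2}.$$

Choose unit vectors $y_v\in\mathbb R^{m+1}$, for $v\in\{\pm1\}^m$, at pairwise distance at least $1/2$. They exist because a maximal $1/2$-separated subset of the unit ball of $\mathbb R^m$ has at least $2^m$ points, which can be lifted to a hemisphere.

Given thresholds $t_j\in[0,\omega]$, to be chosen later, define
$$\mathrm{enc}_j(u)=y_{\operatorname{sign}(u-t_j\mathbf 1)}\prod_{i=1}^m\psi\Big(\frac{2|u_i-t_j|}{\omega^2}-1\Big),$$
$$\mathrm{dec}(y)=\psi(2\Lambda^4\|y\|-1)\sum_vv\,\psi\Big(2-64\Big\|\frac y{\|y\|}-y_v\Big\|^2\Big).$$
Both maps are smooth, with value zero where a scalar factor vanishes. The summands of $\mathrm{dec}$ have disjoint supports. Thus $\mathrm{dec}(y)=v$ whenever $\|y\|>\Lambda^{-4}$ and the direction of $y$ is within $1/8$ of $y_v$.

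For $j<0$, set $f_{j,i}=0$. For $j\ge0$ and $1\le i\le m$, set
$$f_{j,i}(\theta)=\epsilon^3\beta_{h,h+3}(x)\chi(w)u_i+\phi(x)\,\mathrm{dec}_i(y),$$
$$U_j(\theta)=\chi(w)\Big[\omega^5\beta_{h+3,h+6}(x)\langle\mathrm{enc}_j(u),y\rangle+\beta_{h+6,h+10}(x)\mathcal V(y)-\beta_{\ell+1,2\ell}(x)\mathcal V(w)\Big].$$
These functions vanish unless $h<x<2\ell$, so at most one zone acts on a register at any time. Let
$$U(\theta)=\epsilon\int_{-\infty}^z\beta_{-3,h+13}(t)\,\mathrm dt+\sum_{j\ge0}U_j(\theta).$$

Finally, with $\sigma$ the logistic function, put
$$Q(x)=\sigma(x)-\sigma(x-\ell),\qquad\zeta(z)=\int_0^z\psi(t+1)\,\mathrm dt,\qquad P_j(z)=\frac{Q(\zeta(z)-j)}{2\ell}.$$
The function $\zeta$ is constant for $z\le-1$ and equals $z$ for $z\ge0$. Telescoping gives $\sum_jP_j=1/2$. Since $|\sigma''|,|\sigma'''|\le\sigma'$, we have $|Q'|,|Q''|\le Q$. Moreover,
$$\tfrac14\le Q(x)\,e^{\operatorname{dist}(x,[0,\ell])}\le1,\qquad|Q'(x)|\le e^{-|x|}+e^{-|x-\ell|}.\tag{5}$$

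**The Task** The first transition leads to one of two states, $\star$ or $\circ$, with equal probability.

- In $\star$, the policy takes $a\in\{\pm1\}$ with probability $\frac12+aU(\theta)$. The return is $a$.
- In $\circ$, the policy selects zone $j$ with probability $2P_j(z)$. The next state is $(j,i)$, with $i$ uniform in $\{1,\dots,m\}$. The policy then takes $a\in\{\pm1\}$ with probability $(1+af_{j,i}(\theta))/2$. A final transition draws an independent fair sign $\xi$, which is the return.

Thus $J=U$. For $\mathscr A_{\rm CV}$, we add a source task whose first transition always leads to $\star$. It supplies one trajectory from each of two policies, with zero registers and with $z=-2$ and $z=-1$ respectively.

**Regularity** We have $|U|\le C\ell\epsilon\le1/4$ and $|f_{j,i}|\le1/2$. The first two derivatives of $\mathcal V$ have norm at most 1. Those of $\omega^5\mathrm{enc}_j$ have norm at most $Cm\omega\le C$, and those of each $\mathrm{dec}_i$ have norm at most $C\Lambda^8$. At most $2\ell$ zones act at once. Hence the first two derivatives of $\log p_\theta$ are bounded by a constant $B\ge2$ that depends only on $\Lambda$. We remove this constant by rescaling in Appendix B.3.

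## B. Proofs

Auxiliary notation is local to each proof.

### B.1. Proof of Proposition 3.1

All integrands below are set to zero outside the common support of the $p_\theta$. Since $\mu_k\ge bp_{\theta_k}$, the estimates and the path length are bounded for fixed $K$.

**Perturbing the path.** Define $X_i(F)=\sum_{\tau\in\mathcal D_i}F(\tau)-\int F\nu_i$. For a path $\vartheta=(\vartheta_1,\dots,\vartheta_K)$, let
$$F_k^\vartheta=\frac{(\mathcal R\nabla p_{\vartheta_k},\ p_{\vartheta_k})}{\nu_0+b\sum_{l\le k}p_{\vartheta_l}}\in\mathbb R^{d+1},\qquad E_k(\vartheta)=\sum_{i=0}^kX_i(F_k^\vartheta).$$
Let $e_k=E_k(\theta)$ for the actual path, and let $w_k=p_{\theta_k}/\mu_k$. The first $d$ coordinates of $e_k$ equal $G_k-\nabla J(\theta_k)$. The last one is the sum of $w_k$ over the stored trajectories, minus 1. It suffices to bound $Y=\sum_k\mathsf h(\|e_k\|)$.

Suppose that $\max_k\|\vartheta_k-\theta_k\|\le\delta\le1/100$. Densities change by a factor of at most $e^\delta$ and scores by at most $\delta$. Therefore
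$$\|F_k^\vartheta-F_k^\theta\|\le4\delta w_k,\qquad\|E_k(\vartheta)-e_k\|\le4\delta(2+\|e_k\|).\tag{6}$$

**Blocks.** For $k\ge2$, put $v_k=\|\theta_k-\theta_{k-1}\|$. Define $A_1=1$ and $A_k=1+e^{-v_k}A_{k-1}$. By induction, $\mu_k\ge bA_kp_{\theta_k}$ and $A_k\le k$. Also,
$$\frac1{A_k}\le-\log\Big(1-\frac1{A_k}\Big)=\log\frac{A_k}{A_{k-1}}+v_k .$$
Hence $\sum_{k\ge2}(v_k+1/A_k)\le2V+\log K$.

Greedily split $\{1,\dots,K\}$ into maximal intervals $I=\{k_0,\dots,k_1\}$ satisfying $\sum_{k_0<k\le k_1}(v_k+1/A_k)\le1/2$. Call them $I_1,\dots,I_S$. Then $S\le1+4V+2\log K$.

Each block has parameter diameter at most $1/2$. Within a block, $A_k\le A_{k_0}+|I|-1$, which forces $|I|-1\le A_{k_0}$. Consequently $\mu_{k_1}\le(1+\sqrt e)\mu_{k_0}$. Put $\bar\nu_0=\nu_0$, $\bar\nu_s=\sum_{k\in I_s}\nu_k$ and $\bar\mu_s=\sum_{t\le s}\bar\nu_t$. We obtain
$$b|I_s|w_k\le5\,\bar\nu_s/\bar\mu_s\qquad(k\in I_s).\tag{7}$$

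Let $k_s$ maximize $\|e_k\|$ over $I_s$, and call $s$ *active* if $\|e_{k_s}\|\ge\eta/b$. For active $s$, let $j_s$ be the least nonnegative integer with $2^{-j_s}\le\|e_{k_s}\|$. Then $j_s\le j_*:=\lceil\log_2(b/\eta)\rceil$. Choose $u_s$ from a fixed $1/2$-net of the unit sphere, of size at most $5^{d+1}$, such that $\langle u_s,e_{k_s}\rangle\ge\|e_{k_s}\|/2$. Define
$$Z=\sum_{s\text{ active}}b|I_s|2^{-j_s}\|e_{k_s}\|,\qquad\text{so that}\qquad Y\le\frac{2Z}b+\frac{K\eta^2}{b^2}.\tag{8}$$

**Chaining.** For $0\le r\le j_*$, we build a path $\vartheta^r$ within $\delta_r=2^{-r}/100$ of the actual one. Start at $\theta_1$. At time $k$, while the distance to $\theta_k$ exceeds $\delta_r$, move by $\delta_r$ in the closest direction from a fixed $1/2$-net of the unit sphere. Each move reduces the distance by at least $\delta_r/2$, so there are at most $2V/\delta_r$ moves in total.

By (6), $\|E_{k_s}(\vartheta^{j_s})-e_{k_s}\|\le\|e_{k_s}\|/4$. Write $X(H)=\sum_{i=0}^KX_i(H_i)$ and set $F_k^{\vartheta^{-1}}=0$. Telescoping gives
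$$\frac Z4\le\sum_{r=0}^{j_*}X(H^r),\qquad H_i^r=\sum_{\substack{s\text{ active}\\j_s\ge r,\ k_s\ge i}}b|I_s|2^{-j_s}\big\langle u_s,F_{k_s}^{\vartheta^r}-F_{k_s}^{\vartheta^{r-1}}\big\rangle.\tag{9}$$

Fix $r$. Let $\alpha_s=2^{-j_s}$ if $s$ is active and $j_s\ge r$, and let $\alpha_s=0$ otherwise. The difference in (9) has norm at most $2^{1-r}w_{k_s}$. With $I_0=\{0\}$, (7) gives, for $i\in I_t$,
$$|H_i^r|\le10\cdot2^{-r}T_t,\qquad T_t=\sum_{s\ge\max\{t,1\}}\alpha_s\bar\nu_s/\bar\mu_s .$$
For integers $p\ge2$, summation by parts gives, pointwise,
$$\sum_{t\ge0}\bar\nu_tT_t^p=\sum_{t\ge1}\bar\mu_t(T_t^p-T_{t+1}^p)\le p\sum_{t\ge1}\bar\nu_t\alpha_tT_t^{p-1}.$$
Hölder's inequality then yields Copson's inequality, $\sum_t\bar\nu_tT_t^p\le p^p\sum_{s\ge1}\bar\nu_s\alpha_s^p$. We integrate it, using $\alpha_s\le2^{-r}$ and $\sum_sb|I_s|\alpha_s^2\le Z$, to get
$$\sum_i\int|H_i^r|^p\nu_i\le(10p\,4^{-r})^p\,4^rZ .$$
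Let $\Psi(H)=\sum_i\int(e^{H_i}-1-H_i)\nu_i$ and $\lambda_r=3^r/48000$. Since $p^p\le e^pp!$,
$$\Psi(\lambda_rH^r)\le1500\lambda_r^24^{-r}Z,\qquad\text{hence}\qquad\sum_r\frac{\Psi(\lambda_rH^r)}{\lambda_r}\le\frac Z8.\tag{10}$$

**Paying for adaptivity.** For deterministic bounded $H$, conditioning on one batch at a time and using $1+s\le e^s$ gives $\mathbb Ee^{X(H)-\Psi(H)}\le1$.

The random sequence $H^r$ is determined by a *record*, which assigns a finite word to each time $k$. Its symbols mark the starts of blocks, the pairs $(j_s,u_s)$ at times $k_s$, and the moves of $\vartheta^r$ and $\vartheta^{r-1}$. The alphabet has size $A\le e^{CD}$, and the actual record has total length at most $C(S+2^rV)$.

Put $t=\eta^2/b\le1/4$. Give a record $o$ of total length $|o|$ the weight $(t/A)^{|o|}$. The weights sum to $(1-t)^{-K}\le e^{2tK}$. Let $H^o$ be the sequence encoded by $o$, taken to be zero for invalid records. Then
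$$\mathcal M_r=\sum_o(t/A)^{|o|}\exp\big(X(\lambda_rH^o)-\Psi(\lambda_rH^o)\big)$$
satisfies $\mathbb E\log\mathcal M_r\le\log\mathbb E\mathcal M_r\le2tK$. Keeping only the actual record gives
$$\lambda_rX(H^r)\le\Psi(\lambda_rH^r)+CD(S+2^rV)+\log\mathcal M_r .$$
Divide by $\lambda_r$, sum over $r$, and apply (9) and (10). This gives $\mathbb EZ\le CD\,\mathbb E(S+V)+CtK$. The result follows from (8) and the bound on $S$. □

### B.2. Proof of Theorem 3.1

Let $\Delta_k=\|G_k-\nabla J(\theta_k)\|$. Smoothness and $\eta\le1/2$ give
$$J(\theta_{k+1})-J(\theta_k)\ge\tfrac\eta2\big(\|\nabla J(\theta_k)\|^2-\Delta_k^2\big).$$
If $\Delta_k>1$, Lipschitz continuity also gives the lower bound $-2\eta\Delta_k$. In both cases, the gain is at least $\frac\eta2\big(\|\nabla J(\theta_k)\|^2-5\mathsf h(\Delta_k)\big)$. With $y=\mathbb E\sum_k\mathsf h(\Delta_k)$, summation yields
$$K\mathcal E\le4/\eta+5y.\tag{11}$$
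By Cauchy–Schwarz, $\mathbb EV\le\eta(K\sqrt{\mathcal E}+\sqrt{Ky}+y)$. Proposition 3.1 and (11) now imply
$$y\le C\Big(\frac{x\log(2K)}\eta+x\sqrt{K/\eta}+x\sqrt{Ky}+xy+x^2K\Big).$$
If $x$ is below a small absolute constant, the terms involving $y$ can be absorbed into the left side. This leaves $y\le C\big((1+x\log(2K))/\eta+x^2K\big)$, and (11) concludes. Otherwise the theorem follows from $\mathcal E\le1$. □

### B.3. Proof of Proposition 4.1

We show that, when $\eta\le1/4$, the problem of Appendix A has $\min_k\|\nabla J(\theta_k)\|\ge\epsilon/(2\Lambda^2)$ with probability at least $3/4$.

This suffices. Apply the construction to $(\eta/B^2,\epsilon/B^2,2L)$, and replace $p_\theta$ by $p_{\theta/B}$. The new problem is regular. Its iterates with step size $\eta$ are $B$ times the old ones, and its gradients are divided by $B$. Decreasing $\kappa$ gives the proposition.

**Step 1: the form of the estimator.** Let $M_j(k)=b\sum_{l\le k}P_j(z_l)$. Let $\bar f_{j,i}(k)$ be the average of $f_{j,i}(\theta_l)$ over $l\le k$, with weights proportional to $P_j(z_l)$. Then
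$$G_k=\lambda_k\nabla U(\theta_k)+\sum_{\text{stored }(j,i,a,\xi)}\frac{\xi\,\nabla\big[P_j(1+af_{j,i})\big](\theta_k)}{M_j(k)\big(1+a\bar f_{j,i}(k)\big)},\tag{12}$$
where $\lambda_k$ is a scalar.

For $\mathscr A_{\rm MIS}$, this follows from (3), with $\lambda_k=\frac12\sum1/\mu_k(\tau)$, summed over the stored trajectories through $\star$. For these trajectories, $\mu_k(\tau)\in[bk/8,3bk/8]$. Thus $0\le\lambda_k\le4$, and $\lambda_k\ge1/3$ if at least a quarter of the trajectories visit $\star$.

For $\mathscr A_{\rm CV}$, (12) holds with $\lambda_k=1$. This is the zero-variance property of mixture control variates (Owen & Zhou, 2000), which we verify. Split a coordinate of the integrand $\mathcal R\nabla p_{\theta_k}/\bar q$ as $F^\star+F^\circ$, according to the branch. The sign $\xi$ makes $F^\circ$ uncorrelated with $F^\star$ and with every control variate, under every proposal. The optimal coefficients therefore minimize the variance of the residual of $F^\star$.

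The two source densities span all functions on the two trajectories through $\star$, so this residual can be made constant. Any optimal residual must then be constant, because $p_{\theta_k}$ has full support. The constant is its mean under $\bar q$, which is the corresponding coordinate of $\nabla U$.

**Step 2: a good event.** Let $N_j(k)$ count the stored visits to zone $j$, and let $T_j(k)$ be the sum of their signs $\xi$. Let $S_j(k)\in\mathbb R^m$ have as its $i$th entry the sum of $a\xi$ over the visits to $(j,i)$. We write $\Delta$ for an increment between two times in $\{0,\dots,K\}$.

Draw the thresholds $t_j$ independently and uniformly from $[0,\omega]$. With probability at least $3/4$, all the following statements hold up to time $K$. The last three are asserted for $|j|\le e^{2L}$.

- **(E1)** If $bk\ge24L$, then $\lambda_k\ge1/3$.
- **(E2)** Every zone $j$ visited in batch $k$ satisfies $-3L\le\zeta(z_k)-j\le\ell+3L$.
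- **(E3)** $\frac12\Delta M_j-CL\le\Delta N_j\le2\Delta M_j+CL$.
- **(E4)** $|T_j|\le C\sqrt{LN_j}$ and $\|\Delta S_j\|_1\le2\sqrt{m\Delta N_j}$. If $N_j\ge m$, then $\|S_j\|_1\ge\frac14\sqrt{mN_j}$.
- **(E5)** For $j\ge0$, at the first iteration with $z_k-j\ge h+3$, we have $\min_i|u_i-t_j|>\omega^2$.

Indeed, (E1) follows from Hoeffding's inequality and (E2) from (5). For (E3), use $\mathbb E\exp(s\Delta N_j-(e^s-1)\Delta M_j)\le1$ with $s=\pm1$, and take a union bound.

For (E4), list the visits to a zone in order, and extend the list by independent draws. The pairs $(i,a\xi)$ form an i.i.d. uniform sequence, and so do the signs $\xi$. Over $N$ consecutive visits, each coordinate of the signed count has second moment $N/m$ and fourth moment at most $N/m+3(N/m)^2$. The expected $\ell_1$ norm is therefore at most $\sqrt{mN}$. By Hölder's inequality, it is at least $\frac12\sqrt{mN}$ when $N\ge m$. McDiarmid's inequality bounds the deviations of this norm, and of the sum of signs, by $C\sqrt{LN}\le\frac14\sqrt{mN}$, except with probability $e^{-10L}$. There are $O(e^{4L})$ choices of zone and window.

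For (E5), the iterates up to and including the indicated one do not depend on $t_j$. The failure probability is thus at most $2m\omega$ per zone.

The total failure probability tends to zero as $L\to\infty$. By averaging, we can fix thresholds for which the event has probability at least $3/4$. The rest of the proof is deterministic on this event.

**Step 3: the induction hypothesis.** Write $G_l^z$ for the clock coordinate of $G_l$. We prove by induction that
$$0\le G_l^z\le\Lambda\epsilon,\qquad\text{and}\qquad G_l^z\ge\epsilon/\Lambda\ \text{ if }bl\ge24L.\tag{13}$$
Assume (13) for all $l<k$. The following consequences hold at all times up to $k$.

Iterations with $bl<24L$ have $z_l<-1$. Each half-open unit interval contains at most $3\Lambda/(\eta\epsilon)$ of the values $z_l$. If the clock has crossed the interval, it contains at least $1/(2\Lambda\eta\epsilon)$ of them. These counts correspond to $3\Lambda n$ and $n/(2\Lambda)$ trajectories. Since $z_l\le K$, all zones that have been visited or have acted on a register satisfy $|j|\le e^{2L}$.

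Considering the last unit interval crossed, and using $|P_j'|\le P_j$, we get
$$P_j/M_j\le C\Lambda/n\qquad\text{for all }j,\text{ once }z\ge-1.\tag{14}$$
For $j\ge0$ and $x\ge h$, summing (5) over unit intervals gives
$$\frac{cn\min\{x,\ell\}}{\Lambda\ell}\le M_j\le\frac{C\Lambda nx}\ell.\tag{15}$$
For these zones, (4) and (E3) imply $M_j/4\le N_j\le3M_j$ and $N_j\ge m$.

**Step 4: the life of a register.** We follow zone $j\ge0$ through the stages that it reaches by time $k$. We may assume that $\|w\|\le\omega^6$ when $x$ first reaches $h$. This holds at the first use of a register, and the last stage below restores it.

*Reading, $x\in[h,h+3)$.* Here $y$ is fixed. As long as $\|w\|\le\epsilon$, we have $|\bar f_{j,i}|\le\epsilon^4$. By (12), iteration $l$ adds to $u$ the vector
$$\alpha_l\big(S_j(l)+r_l\big),\qquad\alpha_l=\eta\epsilon^3\beta_{h,h+3}(x)\frac{P_j}{M_j},\qquad\|r_l\|_1\le2\epsilon^4N_j .$$
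Each increment has norm at most $C\eta\epsilon^3$, so the total is at most $C\Lambda\epsilon^2$. Hence $\|w\|\le\epsilon$ does persist. By (15), the completed stage has
$$\alpha:=\sum_l\alpha_l\ge\frac{c\epsilon^2}{\Lambda^2hn}\ge e^{-5L}.$$

Let $N^\circ$ and $S^\circ$ be the values of $N_j$ and $S_j$ at the first iteration of this stage. By (15), $c\Lambda^2n/\ell\le N^\circ\le m/\epsilon^2$. While $x\in[h,h+13]$, the mass $M_j$ increases by at most $C\Lambda n/\ell$. Throughout this range, (E3) and (E4) give
$$N_j-N^\circ\le CN^\circ/\Lambda,\qquad\|S_j-S^\circ\|_1\le C\sqrt{mN^\circ/\Lambda}.\tag{16}$$
At the end of reading, we therefore have $(u-t_j\mathbf 1)/\alpha=S^\circ+r$, where
$$\|r\|_1\le C\sqrt{mN^\circ/\Lambda}+C\epsilon^4N^\circ+2m\omega/\alpha\le C\sqrt{mN^\circ/\Lambda}.$$
Put $v=\operatorname{sign}(u-t_j\mathbf 1)$ and $W_j=\langle v,S_j\rangle$. Then $\langle v,S^\circ\rangle\ge\|S^\circ\|_1-2\|r\|_1$. For large $\Lambda$, (E4) and (16) yield
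$$W_j\ge c\sqrt{mM_j}\qquad\text{while }x\in[h+10,h+13].\tag{17}$$

*Encoding, $x\in[h+3,h+6)$.* By (E5), $\mathrm{enc}_j$ is constant and equal to $y_v$ near $u$. Thus $u$ stays fixed and $y$ moves along $y_v$. The total displacement lies between $\omega^5/(6\Lambda\epsilon)$ and $36\Lambda\omega^5/\epsilon$, hence in $[\omega^5,\omega^4]$. Afterwards, $\|y\|\ge\omega^5/2$, and the direction of $y$ is within $2\omega$ of $y_v$.

*Amplifying, $x\in[h+6,h+10)$.* Each iteration multiplies $y$ by $1+t\rho/\sqrt{\rho^2+\|y\|^2}$, where $t=\eta\lambda_l\beta_{h+6,h+10}(x)\in[0,1]$. The direction is preserved. The norm grows by at most $4\eta\rho$ per iteration, so $\|w\|\le50/\Lambda<1$ throughout.

Let $\Phi(s)=s/\rho+\log s$. Since $\log(1+q)\ge q/2$ on $[0,1]$, each iteration increases $\Phi(\|y\|)$ by at least $t/2$. Once $[h+7,h+8)$ has been crossed,
$$\frac{\|y\|}\rho\ge\Phi(\|y\|)\ge\frac1{12\Lambda\epsilon}-51L\ge\frac1{20\Lambda\epsilon}.$$
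Hence $\|y\|>\Lambda^{-4}$.

*Holding, $x\in[h+10,\ell+1)$.* The decoder is constant and equal to $v$ near $y$, and $U_j=0$. The register does not move.

*Erasing, $x\in[\ell+1,2\ell)$.* Each iteration multiplies $w$ by $1-t\rho/\sqrt{\rho^2+\|w\|^2}$, now with $t=\eta\lambda_l\beta_{\ell+1,2\ell}(x)$. This decreases $\Phi(\|w\|)$ by at least $t$, with the convention $\Phi(0)=-\infty$. The initial value is at most $50\Lambda/\epsilon$, and the total decrease is at least $(\ell-3)/(6\Lambda\epsilon)$. At the end, $\log\|w\|\le-1/\epsilon\le-60L$. Thus $\|w\|\le\omega^6$, as required.

In summary, at all times up to $k$,
$$f_{j,i}=\phi(x)v_i+O(\epsilon^4),\qquad\partial_zf_{j,i}=\phi'(x)v_i+O(\epsilon^4),\tag{18}$$
where the terms involving $v$ vanish for $x\le h+10$. Moreover, only $O(1)$ of the windows $\beta$ have a nonzero derivative at any time. Hence
$$\Big|\partial_z\sum_jU_j\Big|\le C\big(\omega^5+\rho(\rho+50/\Lambda)\big)\le C\epsilon/\Lambda^3.\tag{19}$$

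**Step 5: the speed of the clock.** If $z_k<-1$, then $G_k^z=\lambda_k\epsilon$, and (13) holds. Assume now that $z_k\ge-1$, so that $\lambda_k\in[1/3,4]$.

Let $\bar\phi\in[0,1/4]$ be the average of the past values of $\phi$ for zone $j$, with the weights that define $\bar f_{j,i}$. For $s=av_i\in\{\pm1\}$,
$$\frac{1+s\phi}{1+s\bar\phi}=\frac{1-\phi\bar\phi+s(\phi-\bar\phi)}{1-\bar\phi^2},\qquad\frac s{1+s\bar\phi}=\frac{s-\bar\phi}{1-\bar\phi^2}.$$
By (12) and (18), the trajectories in zone $j$ contribute to $G_k^z$ the amount
$$\frac{P_j\phi'+P_j'(\phi-\bar\phi)}{1-\bar\phi^2}\cdot\frac{W_j}{M_j}+O\Big(\frac{P_j}{M_j}\big(|T_j|+\epsilon^4N_j\big)\Big).\tag{20}$$
The first term is absent if $j<0$ or $x\le h+10$.

We first bound the remainders. By (E3) and (E4), their sum is at most
$$C\epsilon^4+C\sum_jP_j\sqrt{L/M_j}+CL\sum_{j\text{ visited}}P_j/M_j .$$
By (14) and $\sum_j\sqrt{P_j}\le C\sqrt\ell$, the middle term is at most $C\sqrt{\Lambda\ell L/n}\le C\sqrt{\Lambda\ell\kappa}\,\epsilon$.

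For the last term, (E2) and the monotonicity of the clock show that $O(\ell+L)$ visited zones satisfy $\zeta(z_k)-j\le\ell+10L$. We apply (14) to those. Every visited zone has $M_j\ge ce^{-3L}/\ell$, so by (5) the other ratios sum to at most $Ce^{-7L}$. The last term is therefore at most $C\Lambda\ell L^2/n\le C\Lambda\ell\kappa^2\epsilon$. For small $\kappa$, the remainders total at most $\epsilon/\Lambda^2$.

We turn to the first term of (20). By (E4) and (15),
$$\frac{|W_j|}{\ell M_j}\le C\epsilon\sqrt{\frac{\Lambda h}{\min\{x,\ell\}}}.$$
There are three kinds of contributions.

- For $x\le\ell/2$, (5) bounds the terms containing $P_j'$ by $Ce^{-h}\sqrt\Lambda\,\epsilon$ in total.
- For $x>\ell/2$, we have $\sum_j\ell(|P_j'|+P_j|\phi'|)\le C$. These zones contribute at most $C\epsilon\sqrt{\Lambda h/\ell}=C\epsilon/\Lambda^2$ in absolute value.
- The remaining terms contain $P_j\phi'$ and have $x\in(h+10,h+13)$. They are nonnegative by (17), and their sum $F$ is at most $C\sqrt\Lambda\,\epsilon$.

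If $z_k\ge h+11$, some zone $j\ge0$ has $x\in[h+11,h+12)$. There $\phi'\ge c$ and $P_j\ge1/(8\ell)$, so (15) and (17) give $F\ge c\epsilon/\sqrt\Lambda$.

Together with (19), we have shown that
$$G_k^z=\lambda_k\epsilon\,\beta_{-3,h+13}(z_k)+F+O(\epsilon/\Lambda^2).$$
The first term lies in $[0,4\epsilon]$, and it is at least $\epsilon/3$ when $z_k\le h+12$. For a large enough absolute $\Lambda$, it follows that $\epsilon/\Lambda\le G_k^z\le\Lambda\epsilon$. This closes the induction.

**Step 6: the true gradient.** If $z_k<h+8$, then (19) gives $\partial_zJ(\theta_k)\ge\epsilon/2$. Otherwise, some zone $j\ge0$ has $x\in[h+8,h+9)$. Its register satisfies $\|y\|>\Lambda^{-4}\ge\rho$, and so
$$\|\nabla_yJ(\theta_k)\|=\frac{\rho\|y\|}{\sqrt{\rho^2+\|y\|^2}}\ge\frac\rho2=\frac\epsilon{2\Lambda^2}.\qquad\square$$

### B.4. Proof of Theorem 4.1

We give one problem for each term, and use the worse of the two.

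For the first term, let $s=\min\{1,(\eta K)^{-1/2}\}$. Consider a bandit that depends on one coordinate $z$, starting at $z=0$. Action $a\in\{\pm1\}$ has return $a$ and probability $(1+aJ(z))/2$, where $J(z)=\frac14\sin(sz)$. This problem is regular.

Estimator (3) equals $\lambda_kJ'(z_k)$, with $0\le\lambda_k\le4/3$. With control variates, $\lambda_k=1$, because $\partial p_z/\bar q$ spans the centered functions on the two actions whenever $J'(z)\ne0$. Thus $|sz_k|\le\eta Ks^2/3\le1/3$, and
$$|J'(z_k)|\ge s/5\qquad\text{for all }k\le K.\tag{21}$$

For the second term, let $L'=C_1L$, where the absolute constant $C_1$ ensures $L'\ge1$ and $L'\ge L+2\log(L'/\kappa)$. We may assume that $d\ge L'/\kappa^2$. Define
$$t=\min\Big\{1,\frac{\kappa^2b}{\eta L'^2}\Big\},\qquad\eta'=t\eta,\qquad\epsilon=\kappa\min\Big\{\frac{\eta'd}b,\frac1{L'}\Big\}.$$
Then $t\ge\kappa^2/L'^2$ and $b/\eta'\ge L'^2/\kappa^2$. Consequently, Proposition 4.1 applies to $(\eta',\epsilon,L')$.

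Multiply the returns of that problem by $t$. Step size $\eta$ now produces the same iterates, and their gradient norms are at least $t\kappa\epsilon$. If $t=1$, this equals $\kappa^2\min\{\eta d/b,1/L'\}$. If $t<1$, then $\eta'd/b\ge1/L'$, and the bound is at least $\kappa^4/L'^3$. □

### B.5. Proof of Corollary 4.1

For (i), the hypotheses give $D\le2d$ and $x\log(2K)\le2L^{-2}\le C$. Theorems 3.1 and 4.1 then match.

For the upper bound in (ii), apply Theorem 3.1 with
$$\eta=\tfrac12,\qquad K=\lceil A/\epsilon^2\rceil,\qquad b=\big\lceil A\big(d+\log(1/\epsilon)\big)/\epsilon\big\rceil .$$
For a large absolute $A$, we have $x\le C\epsilon(\log A)/A$ and $x\log(2K)\le C$. Hence $\mathcal E\le\epsilon^2$, while $bK=O(d/\epsilon^3)$.

For the lower bound, Markov's inequality shows that $\mathcal E\le\epsilon^2$ implies the weaker requirement in the statement. Suppose that a tuning meets this requirement on all regular problems. We may assume that $bK\le d/\epsilon^3$.

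By (21), $\eta K\ge1/(100\epsilon^2)\ge1$. It follows that $L\le2\log(bK)\le2\log(d/\epsilon^3)$. With suitable constants, the assumed range of $d$ ensures that Theorem 4.1 applies and that its cap $cL^{-3}$ exceeds $2\epsilon$. Therefore $\eta d/b\le C\epsilon$, and
$$bK=\frac b\eta\cdot\eta K\ge\frac{cd}{\epsilon^3}.\qquad\square$$

### B.6. Proof of Corollary 4.2

Take $L=\log(2b^2)$ and $\epsilon=\kappa/L$. For large $b$, the quantity $b\epsilon/\eta=2\kappa b/L$ lies in $[L/\kappa,\kappa d]$. Proposition 4.1 gives $\mathcal E(\mathscr A_{\rm CV})\ge\frac34\kappa^4/L^2$, while (2) gives $\mathcal E(\mathscr B_{\rm R})\le9/b$. □
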